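# Minimal test sets for checking the optimality of designs on a compact set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the number of points needed to check that an experimental design (approximate theory) is nearly optimal on $\mathscr X=[-1,1]^d$. A finite set is an $\epsilon$-test set if every design whose directional derivative is at most $\epsilon/2$ on this set is $\epsilon$-optimal on $\mathscr X$. The set may depend on the model, the criterion and $\epsilon$, but not on the design being checked. For a concave, Lipschitz differentiable criterion with nonsingular optima, we show that (a) $O(\epsilon^{-d/2})$ points suffice for Lipschitz models and $O(\epsilon^{-d/4})$ for models with Lipschitz derivatives, and neither exponent can be lowered when the number $p$ of parameters is unrestricted; (b) a bounded number suffices for a twice continuously differentiable model with a nondegenerate optimal design; (c) for $D$-optimality in tensor-product polynomial regression, the minimal number is $(\Theta_d+o(1))\,p^{1+d/2}$ when first $\epsilon\to0$ and then the degree grows, where $\Theta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls. For univariate polynomial regression, $200\,p^{3/2}$ points suffice for every $\epsilon\le1$.

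## 1 Introduction and motivation

A design measure $\xi$ is $\epsilon$-optimal on $\mathscr X$ when the directional derivative $F(\xi,x)$ of the criterion is at most $\epsilon$ for every $x\in\mathscr X$. In computations this condition is checked at finitely many points. Pronzato and Zhigljavsky (2014) let the support of $\xi$ move freely in $\mathscr X$ and keep a grid only for this check. Their algorithms $A_3$ and $A_4$ stop when $F(\xi,\cdot)\le\epsilon/2$ on the grid, which is chosen so that $\epsilon$-optimality on $\mathscr X$ follows. We ask how small such a grid can be. Three families of constructions are available.

(i) *Lipschitz bounds*, as in Sect. 3.3 of that paper, require a spacing of order $\epsilon$, hence $O(\epsilon^{-d})$ points. Second-order bounds give $O(\epsilon^{-d/2})$ for smooth models.

(ii) *Norming meshes* control the maximum of every polynomial of a given degree; see Ehlich and Zeller (1964), Piazzon and Vianello (2018), and Bos et al. (2020) for their use in design. For $D$-optimality in tensor-product polynomial regression with $p$ parameters, they give $O(p^{1+d/2}\epsilon^{-d/2})$ points.

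(iii) *Kernels* in the sense of Agarwal et al. (2004) approximate the set of regressors in every direction. For $D$-optimality with one response and fixed $p$, they give $O(\epsilon^{-(p-1)/2})$ points. Subsets that only preserve the optimal value are much smaller, but need not control the other ellipsoids that enclose them; see Bhaskara et al. (2023).

For a special class of designs in polynomial regression, Dette and Wong (1995) show that the endpoints alone need checking. The three families above, in contrast, approximate $\max_xF(\xi,x)$ even for designs that the test would reject. Yet a design which passes the test is close to optimal, and its directional derivative has nonnegative mean under the optimal design.

We determine how much these two facts can save. In the worst case they halve both exponents in (i), and examples show that no further gain is possible. In the polynomial models of (ii), the size stays bounded as $\epsilon\to0$. The factor $p^{1+d/2}$ is then necessary, although the optimal design has only $p$ points, and we find its asymptotic constant.

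Our constructions use the optimal design. They identify the smallest possible grids, but do not by themselves certify an unknown optimum. Our lower bounds apply to every grid fixed before the design is presented, however it was obtained. They do not apply to procedures that choose points after seeing the design.

Section 2 states the problem. Section 3 treats general models and Sect. 4 polynomial regression. Section 5 lists open issues, and two appendices contain the calculations with Legendre polynomials.

## 2 Notation and problem statement

Let $\mathscr X=[-1,1]^d$ and let $\mu(x)$ be a nonnegative definite $p\times p$ matrix, continuous in $x$. For a probability measure $\xi$ on $\mathscr X$, write
$$M(\xi)=\int\mu(x)\,\xi(dx),\qquad \phi(\xi)=\Phi[M(\xi)],\qquad \phi^*=\sup_\xi\phi(\xi).$$
We assume throughout that:

(i) $\Phi$ is concave, with locally Lipschitz gradient on the set $\mathbb M^>$ of positive definite matrices;

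(ii) for some $t_0>0$, the matrices $M(\xi)$ with $\phi(\xi)\ge\phi^*-t_0$ lie in a compact subset of $\mathbb M^>$.

Both conditions hold for $D$-optimality, $\Phi(M)=\log\det M$, and for $A$-optimality, provided a nonsingular design exists. Norms are Euclidean or Frobenius. For nonsingular $\xi$, put
$$F(\xi,x)=\operatorname{trace}\{[\mu(x)-M(\xi)]\nabla\Phi[M(\xi)]\}.$$
For $D$-optimality with $\mu=ff^\top$, this equals $f^\top(x)M^{-1}(\xi)f(x)-p$.

Fix an optimal design $\xi^*$ with finite support $x^{(1)},\dots,x^{(m)}$ and weights $w_j>0$. Write $M^*=M(\xi^*)$ and $F^*=F(\xi^*,\cdot)$. By the Equivalence Theorem (Kiefer and Wolfowitz, 1960; Silvey, 1980), $F^*\le0$, with equality on the support. Concavity gives
$$0\le\phi^*-\phi(\xi)\le\sum_{j=1}^m w_jF(\xi,x^{(j)}).\tag{1}$$

**Definition.** A finite set $\mathscr T\subset\mathscr X$ is an *$\epsilon$-test set* if, for every nonsingular design $\xi$ on $\mathscr X$,
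$$\max_{x\in\mathscr T}F(\xi,x)\le\epsilon/2\quad\Longrightarrow\quad\max_{x\in\mathscr X}F(\xi,x)\le\epsilon .$$
When the left-hand condition holds, we say that $\xi$ *passes the test*. The smallest cardinality of an $\epsilon$-test set is denoted by $\ell(\epsilon)$.

We need a local form of a standard inequality, see Nesterov (2004, Theorem 2.1.5).

**Lemma 1.** *There is a constant $C_0$ such that, for all small $t>0$, $\phi^*-\phi(\xi)\le t$ implies*
$$\|\nabla\Phi[M(\xi)]-\nabla\Phi(M^*)\|\le C_0\sqrt t .$$

*Proof.* The function
$$\Psi(M)=\Phi(M^*)+\operatorname{trace}[(M-M^*)\nabla\Phi(M^*)]-\Phi(M)$$
is nonnegative, and $\Psi[M(\xi)]\le t$ because $F^*\le0$. Its gradient is $L$-Lipschitz, for some $L$, on a fixed neighbourhood of the compact set in (ii). A step of length $\sqrt t$ from $M(\xi)$ against this gradient gives
$$0\le t-\sqrt t\,\|\nabla\Psi[M(\xi)]\|+Lt/2 .$$
Take $C_0=1+L/2$. ∎

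## 3 Test sets for general models

### 3.1 An upper bound

**Theorem 1.** *As $\epsilon\to0$, $\ell(\epsilon)=O(\epsilon^{-d/2})$ if $\mu$ is Lipschitz, and $\ell(\epsilon)=O(\epsilon^{-d/4})$ if $\mu$ has Lipschitz first derivatives.*

*Proof.* For a symmetric matrix $A$ with $\|A\|\le C_0$, let
$$g_A(x)=\operatorname{trace}[A\mu(x)],\qquad G_A=F^*+\sqrt\epsilon\,g_A,$$
and let $x_A$ maximize $G_A$. For two such matrices, put $\Delta=g_{A-A'}(x_A)-g_{A-A'}(x_{A'})$. The nonnegative numbers $G_A(x_A)-G_A(x_{A'})$ and $G_{A'}(x_{A'})-G_{A'}(x_A)$ have sum $\sqrt\epsilon\,\Delta$. Hence
$$G_A(x_A)\le G_A(x_{A'})+\sqrt\epsilon\,\Delta.\tag{2}$$

Suppose that the matrices are divided into classes within which $\Delta\le\sqrt\epsilon/2$. Let $\mathscr T$ consist of the support of $\xi^*$ and one point $x_{A'}$ per class. If $\xi$ passes the test, then (1) and Lemma 1 show that $F(\xi,\cdot)$ differs from some $G_A$ by a constant. By (2), $\xi$ is $\epsilon$-optimal. It remains to count the classes.

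If $\mu$ is Lipschitz, then $\Delta\le C_1\|x_A-x_{A'}\|$. We classify $A$ by the position of $x_A$ among $O(\epsilon^{-d/2})$ cells of diameter at most $\sqrt\epsilon/(2C_1)$.

If $\mu$ has Lipschitz derivatives, put $v_A=\nabla g_A(x_A)$. Taylor's formula gives, for some $C_2>0$,
$$\Delta\le(v_A-v_{A'})^\top(x_A-x_{A'})+C_2\|x_A-x_{A'}\|^2\le\frac{\|z_A-z_{A'}\|^2}{4C_2},$$
where $z_A=v_A+2C_2x_A$. The $z_A$ lie in a fixed bounded subset of $\mathbb R^d$. We divide it into $O(\epsilon^{-d/4})$ cells of diameter at most $(2C_2\sqrt\epsilon)^{1/2}$. ∎

The use of the variable $z_A$ goes back to Minty (1962) and, in convex approximation, to Dudley (1974) and Bronshtein and Ivanov (1975).

### 3.2 The exponents cannot be lowered

**Theorem 2.** *Consider $D$-optimality with $\mu=ff^\top$, and let $d\ge1$.*

*(i) There is a $C^\infty$ model with $p=d+3$ such that $\ell(\epsilon)\ge c\,\epsilon^{-d/4}$ for some $c>0$ and all small $\epsilon$.*

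*(ii) Let $B\ge2$ be an integer and $p=dB+3$. There are $c,L>0$ such that, for every small $\epsilon$, some $L$-Lipschitz model, depending on $\epsilon$, has $\|f\|\le1$, $M^*=I_p/p$ and*
$$\ell(\epsilon)\ge c\,\epsilon^{-\frac d2\cdot\frac B{B+1}} .$$

*Proof.* Take $B=1$ in case (i). Put $k=dB$ and let $e_0,\dots,e_{k+2}$ be the canonical basis of $\mathbb R^p$. A map $y:\mathscr X\to[-1,1]^k$ and a number $0<r\le r_0=1/(4k+4)$ will be chosen at the end. Define
$$u=r\,(1,\,y,\,\|y\|^2)\in\mathbb R^{k+2},\qquad g_0=\Big(\frac{1+\sqrt{1-4\|u\|^2}}2\Big)^{1/2},\qquad g=(g_0,\,u/g_0).$$
Then $\|u\|\le1/4$ and $\|g\|=1$.

Fix small cubes $\mathscr C,\mathscr C_0,\dots,\mathscr C_{k+2}$ in $\mathscr X$, and $C^\infty$ functions $\chi,\chi_0,\dots,\chi_{k+2}$ with values in $[0,1]$ and disjoint supports, each equal to one on its cube. For $i\ge1$, let $s_i$ be a nonconstant affine function vanishing at the centre of $\mathscr C_i$, with $|s_i|\le1/2$ on $\mathscr X$. Set
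$$f=\chi g+\chi_0e_0+\sum_{i\ge1}\chi_i\,(1-s_i^2)(e_i+s_ie_0).$$
We have $\|f\|\le1$, and every $e_i$ is a value of $f$. The Equivalence Theorem therefore gives $M^*=I_p/p$.

For small $t\in\mathbb R^{k+2}$, let $\xi_t$ give equal weights to $p$ points at which $f$ equals $e_0$ and $(1-t_i^2)(e_i+t_ie_0)$, $i\ge1$. Then
$$1+\frac{F(\xi_t,\cdot)}p=\sum_{i\ge1}\frac{f_i^2}{(1-t_i^2)^2}+\Big(f_0-\sum_{i\ge1}t_if_i\Big)^2=\|f\|^2-2f_0\sum_{i\ge1}t_if_i+R,$$
with $0\le R=O(\|t\|^2)$ uniformly. Also,
$$(1-s^2)^2(1+s^2-2t_is)\le(1-s^2)^2(1+2s^2)+t_i^2\le1+t_i^2\qquad(|s|\le1/2).$$
Consequently, for a constant $C$ depending only on $p$,
$$F(\xi_t,\cdot)\le\max\{0,-2p\,t^\top u\}+C\|t\|^2\ \text{ on }\mathscr X,\qquad F(\xi_t,\cdot)\ge-2p\,t^\top u\ \text{ on }\mathscr C.\tag{3}$$

Given $y_0\in y(\mathscr C)$ and $\sigma>0$, take
$$2p\,t=\sigma\sqrt\epsilon\,(\|y_0\|^2,\,-2y_0,\,1)-(2\epsilon/r,\,0,\,0),$$
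so that
$$-2p\,t^\top u=2\epsilon-\sigma r\sqrt\epsilon\,\|y-y_0\|^2 .$$
If $r\ge\sqrt\epsilon/\sigma$, then $\|t\|=O(\sigma\sqrt\epsilon)$. We can thus fix $\sigma$, depending only on $p$, so that $C\|t\|^2\le\epsilon/2$.

Put $\rho^2=2\sqrt\epsilon/(\sigma r)$. By (3), $\xi_t$ is not $\epsilon$-optimal, while $F(\xi_t,x)\le\epsilon/2$ whenever $\|y(x)-y_0\|\ge\rho$. Every $\epsilon$-test set must therefore contain a point with $\|y(x)-y_0\|<\rho$. It follows that $\ell(\epsilon)$ is at least the cardinality of any $2\rho$-separated subset of $y(\mathscr C)$.

For (i), take $y(x)=x$ and $r=r_0$. Then $\rho$ has order $\epsilon^{1/4}$.

For (ii), let $Q$ be the largest integer with $8\sqrt\epsilon\,Q^{B+1}\le\sigma r_0$. A polygonal path with steps of length $1/Q$ visits all points of $\{0,1/Q,\dots,(Q-1)/Q\}^B$, and its length is less than $Q^{B-1}$. Parametrize one copy of this path by each coordinate of $\mathscr C$, at constant speed, and extend it by constants outside. This defines a map $y$ with Lipschitz constant $O(Q^{B-1})$, such that $y(\mathscr C)$ contains $Q^{dB}$ points at mutual distances at least $1/Q$.

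With $r=r_0Q^{1-B}$, the Lipschitz constant of $f$ is bounded independently of $\epsilon$. The choice of $Q$ gives $2\rho\le1/Q$ and $r\ge\sqrt\epsilon/\sigma$. Hence $\ell(\epsilon)\ge Q^{dB}$. ∎

**Remark 1.** The constants in Theorem 1 are uniform over the models in (ii), so $d/2$ is the best exponent valid for all $p$ on such classes. The designs $\xi_t$ have exactly optimal weights on their supports. Optimizing weights before testing therefore does not avoid these lower bounds.

### 3.3 Nondegenerate optimal designs

Call a coordinate of $x^{(j)}$ *bound* if it equals $\pm1$, and *free* otherwise. Let $d_j$ be the number of free coordinates. We say that $\xi^*$ is *nondegenerate* if $\mu$ is $C^2$, $F^*<0$ outside the support, and, at each $x^{(j)}$:

- the derivative of $F^*$ in each bound coordinate is nonzero;
- the Hessian of $F^*$ in the free coordinates is $-2K_j$, with $K_j$ positive definite.

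Put $\eta=\sqrt{\epsilon/2}$ and introduce local coordinates
$$x^{(j)}(z)=x^{(j)}+\eta K_j^{-1/2}z,\qquad z\in\mathbb R^{d_j},$$
in which only free coordinates move. For $\eta^{-2}F$, the thresholds $\epsilon/2$ and $\epsilon$ become $1$ and $2$.

**Lemma 2.** *Let $\xi^*$ be nondegenerate. Let $\epsilon\to0$ along a sequence, and let $\xi_\epsilon$ satisfy $\max_jF(\xi_\epsilon,x^{(j)})\le C\epsilon$. After passing to a subsequence, there are $h_j\in\mathbb R$ and $\gamma_j\in\mathbb R^{d_j}$ with the following properties.*

*(a) $\eta^{-2}F(\xi_\epsilon,x^{(j)}(z))\to h_j-\|z-\gamma_j\|^2$, uniformly on bounded sets.*

*(b) If $F(\xi_\epsilon,x_\epsilon)\ge0$, then along a further subsequence $x_\epsilon$ tends to some $x^{(j)}$, its free coordinates are those of $x^{(j)}(z_\epsilon)$ with $z_\epsilon\to z$, and*
$$\limsup\eta^{-2}F(\xi_\epsilon,x_\epsilon)\le h_j-\|z-\gamma_j\|^2 .$$

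*Proof.* Let $U_\epsilon=F(\xi_\epsilon,\cdot)-F^*$. By (1), $\phi^*-\phi(\xi_\epsilon)$ and all $|U_\epsilon(x^{(j)})|$ are $O(\eta^2)$. By Lemma 1, the first and second derivatives of $U_\epsilon$ are uniformly $O(\eta)$. The function in (a) is thus $-\|z\|^2+o(1)$ plus an affine function with bounded coefficients. This proves (a).

Since $U_\epsilon\to0$ uniformly, the points $x_\epsilon$ can accumulate only at support points. Near $x^{(j)}$ and for small $\epsilon$, resetting the bound coordinates to those of $x^{(j)}$ does not decrease $F(\xi_\epsilon,\cdot)$. At the resulting point $x^{(j)}(z_\epsilon)$, Taylor's formula gives
$$0\le\eta^{-2}F\le-\|z_\epsilon\|^2/2+O(1+\|z_\epsilon\|).$$
Hence $z_\epsilon$ is bounded, and (b) follows from (a). ∎

Let $\nu_k(R)$ be the least number of open unit balls, one of them centred at the origin, that cover the closed ball of radius $R$ about the origin of $\mathbb R^k$. Set $\nu_0=1$.

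**Theorem 3.** *If $\xi^*$ is nondegenerate, then for all small $\epsilon$,*
$$\ell(\epsilon)\le\sum_{j=1}^m\nu_{d_j}\Big(\sqrt{1+1/w_j}\Big).$$

*Proof.* Let $S_j\ni0$ be the set of centres of a minimal covering, and take $\mathscr T=\bigcup_jx^{(j)}(S_j)$. Suppose that, along a sequence $\epsilon\to0$, designs $\xi_\epsilon$ pass the test without being $\epsilon$-optimal. Lemma 2 gives $h_j-\|z-\gamma_j\|^2\le1$ for all $j$ and $z\in S_j$, and $h_i\ge2$ for some $i$. In particular $d_i\ge1$.

Put $r=\sqrt{h_i-1}\ge1$. The open ball with centre $\gamma_i$ and radius $r$ misses $S_i$, so $\|\gamma_i\|\ge r$. By (1), $\sum_jw_j(h_j-\|\gamma_j\|^2)\ge0$. Each bracket is at most one, whence $\|\gamma_i\|^2\le r^2+1/w_i$.

Move $\gamma_i$ towards the origin by the distance $r-1$. The point $\gamma'$ so obtained is at distance at least one from $S_i$, and
$$\|\gamma'\|\le\sqrt{r^2+1/w_i}-r+1\le\sqrt{1+1/w_i}.$$
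This contradicts the covering property. ∎

## 4 Examples: polynomial regression

### 4.1 Description

We now take $D$-optimality with
$$f(x)=g(x_1)\otimes\cdots\otimes g(x_d),\qquad g(x)=(1,x,\dots,x^n)^\top,\qquad p=(n+1)^d,\quad n\ge2.\tag{4}$$
This family contains Problems 1–4 and 7 of Pronzato and Zhigljavsky (2014).

Let $P_n$ be the Legendre polynomial and $N=n(n+1)$. Denote the zeros of $\omega(x)=(1-x^2)P_n'(x)$ by $a_k=\cos\theta_k$, with $0=\theta_0<\dots<\theta_n=\pi$, and the associated Lagrange polynomials by $L_k$. Legendre's equation reads $\omega'=-NP_n$. The identity of Fejér (1932) is
$$S(x):=\sum_{k=0}^nL_k^2(x)=1-(1-x^2)P_n'(x)^2/N.\tag{5}$$

The uniform design on $\{a_0,\dots,a_n\}^d$ has $F^*(x)=p\,[\prod_lS(x_l)-1]\le0$. It is therefore optimal, as found by Guest (1958) for $d=1$. It is also nondegenerate, since $S'(\pm1)\ne0$ and, at interior nodes,
$$\kappa_k:=-S''(a_k)/2=NP_n^2(a_k)/(1-a_k^2)>0 .$$
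Each $K_j$ is diagonal, with entry $p\kappa_k$ for a free coordinate equal to $a_k$.

For $Y=(y_1,\dots,y_p)\in\mathscr X^p$, let $V(Y)=\log\det^2[f(y_1),\dots,f(y_p)]$. At the support of $\xi^*$, its gradient in the free coordinates vanishes. Denote its Hessian in these coordinates by $-H$, and put $K=\operatorname{diag}(K_1,\dots,K_p)$. The next lemma is proved in Appendix A.

**Lemma 3.** *The matrix $H$ is positive definite. Let $Z=(2/p)K^{1/2}H^{-1}K^{1/2}$, with diagonal blocks $Z_{ii}$. For fixed $d$ and $n\to\infty$, all but $o(p)$ support points are interior and satisfy $\|Z_{ii}z\|\le n^{-1/4}\|z\|$ for all $z$.*

### 4.2 Results and discussion

The least number of closed unit balls covering a ball of radius $R$ in $\mathbb R^d$ is $(\Theta_d+o(1))R^d$ as $R\to\infty$, where $\Theta_d$ is the least covering density; see Rogers (1964). By rescaling, the same asymptotic formula holds for $\nu_d(R)$. We have $\Theta_1=1$ and $\Theta_2=2\pi/\sqrt{27}$ (Kershner, 1939).

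**Theorem 4.** *For $D$-optimality in model (4), with $d$ fixed,*
$$\lim_{n\to\infty}\ \liminf_{\epsilon\to0}\frac{\ell(\epsilon)}{p^{1+d/2}}=\lim_{n\to\infty}\ \limsup_{\epsilon\to0}\frac{\ell(\epsilon)}{p^{1+d/2}}=\Theta_d .$$

*Proof.* Theorem 3 uses $\nu_d(\sqrt{p+1})$ points per interior support point, and $O(p^{(d-1)/2})$ per other support point. This gives the upper bound.

For the lower bound, fix $n$. Choose $\epsilon\to0$ and $\epsilon$-test sets $\mathscr T_\epsilon$ of constant cardinality $\ell_0=\liminf\ell(\epsilon)$, and number their points. After passing to a subsequence, the local coordinate of each point relative to each interior $x^{(i)}$ either converges or tends to infinity. Let $S_i$ be the set of finite limits. A test point contributes to at most one $S_i$, so $\sum_i\#S_i\le\ell_0$.

We next construct designs with prescribed peaks. Fix $\tau_j\in\mathbb R^{d_j}$ and numbers $v_j$ with $\sum_jv_j=0$. Let $\xi_\epsilon$ put weight $w_j'=1/p-\eta^2v_j/p^2$ at $y_j=x^{(j)}(\tau_j)$. If $\mathcal L_j^Y$ is the Lagrange basis for $Y$, then $F(\xi_\epsilon,\cdot)=\sum_j(\mathcal L_j^Y)^2/w_j'-p$. By Cramer's rule, with gradients taken in the free coordinates,
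$$F(\xi_\epsilon,y_j)=\eta^2v_j+O(\eta^4),\qquad \nabla F(\xi_\epsilon,y_j)=\frac{\nabla_jV(Y)}{w_j'}=-p\eta\,(HK^{-1/2}\tau)_j+o(\eta).$$
Write $\tau=-Z\rho$. Since $F(\xi_\epsilon,\cdot)\to F^*$ in $C^2$, expansion at $y_j$ gives
$$\eta^{-2}F(\xi_\epsilon,x^{(j)}(z))\to v_j+2\rho_j^\top(z-\tau_j)-\|z-\tau_j\|^2 .$$
Lemma 2 thus applies, with
$$h_j=v_j+\|\rho_j\|^2,\qquad\gamma=(I-Z)\rho .$$

Fix an interior point $x^{(i)}$, a vector $\rho_i$ with $\|\rho_i\|^2\le p$, and $0<\delta<1$. Take
$$v_i=2+\delta-\|\rho_i\|^2,\qquad \rho_j=0\ \text{ and }\ v_j=-\frac{v_i}{p-1}\quad(j\ne i).$$
Then $h_i=2+\delta$, $\gamma_i=(I-Z_{ii})\rho_i$, and $h_j<1$ for $j\ne i$.

For small $\epsilon$, the design $\xi_\epsilon$ is not $\epsilon$-optimal, so $\mathscr T_\epsilon$ contains a point where $F(\xi_\epsilon,\cdot)>\eta^2$. By Lemma 2(b), some $z\in S_i$ satisfies $\|z-\gamma_i\|^2\le1+\delta$. Since $S_i$ is finite, we may let $\delta\to0$. The closed unit balls centred on $S_i$ therefore cover the ellipsoid
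$$\{(I-Z_{ii})\rho_i:\ \|\rho_i\|\le\sqrt p\,\}.$$

By Lemma 3, for $p-o(p)$ indices $i$ this ellipsoid contains the ball of radius $(1-n^{-1/4})\sqrt p$. Summing over these indices gives $\ell_0\ge(\Theta_d-o(1))\,p^{1+d/2}$. ∎

**Remark 2.** The proof explains the factor $p^{d/2}$. Each of the other $p-1$ support points tolerates an excess of $\epsilon/2$. Together they allow one peak of $F$ to move about $\sqrt p$ times its width. When $\|\rho_i\|^2>2$, all $v_j$ are less than one, so the designs used are $(\epsilon/2)$-optimal on their own supports. The values $\|\rho_i\|^2\le2$ account for only $O(1)$ balls per support point. Theorem 4 thus remains true if only designs that are $(\epsilon/2)$-optimal on their supports are tested.

In Theorem 4, how small $\epsilon$ must be depends on the degree. For $d=1$, the upper bound holds uniformly, up to a constant factor. The proof is in Appendix B.

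**Theorem 5.** *For $D$-optimality in model (4) with $d=1$, we have $\ell(\epsilon)\le200\,p^{3/2}$ for all $p\ge3$ and all $0<\epsilon\le1$.*

Together, Theorems 4 and 5 show that $\sup_{\epsilon\le1}\ell(\epsilon)$ has exact order $p^{3/2}$ when $d=1$.

Table 1 evaluates Theorem 3 for low degrees. We use $\nu_1(R)\le3$ for $R<3$, $\nu_1(\sqrt{10})\le5$ and $\nu_2(\sqrt{10})\le19$. For the last bound, note that unit discs centred on the hexagonal lattice of spacing $\sqrt3$ cover the plane. Only 19 lattice points have norm below $\sqrt{21}$, and $\sqrt{21}>\sqrt{10}+1$, so a slight contraction of these points gives an open covering.

| Problem | $d$ | $p$ | Bound of Theorem 3 | Largest adaptive grid |
|---|---|---|---|---|
| 1 | 1 | 3 | 5 | 195 |
| 2 | 1 | 4 | 8 | 402 |
| 3 | 1 | 5 | 11 | 672 |
| 4 | 1 | 6 | 14 | 924 |
| 7 | 2 | 9 | 43 | $\approx1.1\cdot10^6$ |

*Table 1: Bounds on $\ell(\epsilon)$ for all sufficiently small $\epsilon$, and grid sizes reported by Pronzato and Zhigljavsky (2014, Table 2) for $\epsilon=10^{-6}$. Their grids are built without knowledge of $\xi^*$.*

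## 5 Conclusion

We have determined how far a fixed grid can be reduced while $(\epsilon/2)$-optimality on it still implies $\epsilon$-optimality on the cube. With $p$ unrestricted, the worst-case exponents are $d/2$ for Lipschitz models and $d/4$ for smooth ones. Under nondegeneracy the size does not grow with the precision. For $D$-optimality in tensor-product polynomial regression, it is governed asymptotically by a sphere-covering problem. Two issues remain open.

(i) We have not extended the uniform bound of Theorem 5 to $d\ge2$. Its proof uses a representation of nonnegative polynomials that is specific to one variable.

(ii) The lower bound of Theorem 4 uses weights that are nearly, but in general not exactly, optimal on their support. Smaller test sets may exist in polynomial regression if only designs with exactly optimal weights are presented.

## Appendix A: Proof of Lemma 3

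*Reduction to one variable.* Let $\mathcal L_k$ be the product Lagrange basis for the optimal support. Displace the free coordinates of $x^{(j)}$ by $t_j$, and put
$$A_{jk}=t_j^\top\nabla\mathcal L_k(x^{(j)}),\qquad B_{jk}=t_j^\top\nabla^2\mathcal L_k(x^{(j)})\,t_j .$$
The second-order term of $V$ is $\operatorname{trace}B-\operatorname{trace}A^2$.

By (5), $L_k'(a_k)=0$ at interior nodes. Hence $A_{jj}=0$, and $B_{jj}$ contains no mixed terms. Also, $A_{jk}=0$ unless $x^{(j)}$ and $x^{(k)}$ differ in exactly one coordinate. In that case $A_{jk}$ is the corresponding univariate expression in that coordinate.

Thus $H$ is block diagonal, with one copy of the univariate matrix $H_1$ for each axis-parallel line of the support. Each $Z_{ii}$ is diagonal, with entry $\zeta_k=2\kappa_k(H_1^{-1})_{kk}$ for a coordinate equal to $a_k$.

*The univariate spectrum.* Spectra of this kind are classical, see Ahmed et al. (1979), and we include the short derivation. If $\omega_Y$ has zeros $y_0,\dots,y_n$, then $\partial V/\partial y_k=\omega_Y''(y_k)/\omega_Y'(y_k)$.

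The polynomial $\omega_l=(1-x^2)P_l'$ satisfies $(1-x^2)\omega_l''=-l(l+1)\omega_l$. For $1\le l\le n-1$, the interior zeros of $\omega+s\omega_l$ have velocity $t_k=-\omega_l(a_k)/\omega'(a_k)$ at $s=0$. This vector is nonzero because $\deg P_l'\le n-2$. Differentiating the gradient of $V$, and using $\omega''(a_k)=0$, gives
$$-(H_1t)_k=\frac{\omega_l''(a_k)+\omega'''(a_k)t_k}{\omega'(a_k)}=\frac{l(l+1)-N}{1-a_k^2}\,t_k .$$
With $D=\operatorname{diag}(\sin\theta_k)_{k=1}^{n-1}$, the matrix $\Lambda=DH_1D$ therefore has eigenvalues $(n-l)(n+l+1)$, $1\le l\le n-1$. In particular, $H_1$ is positive definite.

*Counting.* We have $\zeta_k=2NP_n^2(a_k)(\Lambda^{-1})_{kk}$. Bernstein's inequality, $P_n^2(\cos\theta)\sin\theta\le2/(\pi n)$ (Szegő, 1975, Theorem 7.3.3), yields
$$\sum_k\zeta_k\sin\theta_k\le\frac{4(n+1)}\pi\operatorname{trace}\Lambda^{-1}\le\frac4\pi(1+\log n).$$
So only $O(\sqrt n\log n)$ indices have $\zeta_k\sin\theta_k>n^{-1/2}$.

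The $k$-th zero of $P_n(\cos\theta)$ lies between $(k-\frac12)\pi/(n+\frac12)$ and $k\pi/(n+\frac12)$ (Szegő, 1975, Theorem 6.21.2), and the $\theta_k$ interlace these zeros. So only $O(n^{3/4})$ indices have $\sin\theta_k<n^{-1/4}$. Every remaining index has $0\le\zeta_k\le n^{-1/4}$. Taking $d$-fold products of these indices proves the lemma. ∎

## Appendix B: Proof of Theorem 5

Put $x=\cos\theta$ and $q(\theta)=\sqrt{p/N}\,\sin\theta\,P_n'(x)$, so that $F^*=-q^2$. Define
$$L(\theta)=(L_k(x))_{k=0}^n,\qquad E(\theta)=\Big(\frac{\sin\theta_k}{\sin\theta}L_k(x)\Big)_{k=1}^{n-1},\qquad\Gamma=(L,E).$$
Each component of $\Gamma$ is a cosine or sine polynomial of degree at most $n$.

*The length of $\Gamma$.* The Gauss–Lobatto rule, with nodes $a_k$ and weights $\lambda_k=2/[NP_n^2(a_k)]$, is exact up to degree $2n-1$. Let $R$, of degree at most $2n-3$, be the Hermite interpolant of $(1-x^2)^{-3/2}$ at the interior nodes. It lies below that function, whose even derivatives are nonnegative. Hence
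$$\sum_{k=1}^{n-1}\frac{\lambda_k}{\sin\theta_k}=\int_{-1}^1(1-x^2)R(x)\,dx\le\pi .$$
Moreover,
$$\Big|\frac{\sin\theta_k-\sin\theta}{\cos\theta-\cos\theta_k}\Big|=\Big|\cot\frac{\theta+\theta_k}2\Big|\le(\sin\theta\sin\theta_k)^{-1/2}.$$
Using $L_k(x)=\omega(x)/[\omega'(a_k)(x-a_k)]$, we obtain
$$\sum_{k=1}^{n-1}(E_k-L_k)^2\le\frac{\sin\theta\,P_n'(x)^2}{2N}\sum_{k=1}^{n-1}\frac{\lambda_k}{\sin\theta_k}\le\frac{\pi\sin\theta\,P_n'(x)^2}{2N}.$$
Since $\int_{-1}^1P_n'^2=N$, the right-hand side has integral $\pi/2$ over $[0,\pi]$. By (5), $\|L\|\le1$, so
$$\int_0^\pi\|\Gamma\|^2\le\pi+\big(\sqrt\pi+\sqrt{\pi/2}\big)^2<4\pi .$$
Parseval's identity gives $\int_0^\pi\|\Gamma'\|^2\le4\pi n^2$. The length of $\Gamma$ is therefore at most $2\pi n$.

*The test set.* Let $m_k$ be the maximum of $\|E\|$ on $J_k=[\theta_{k-1},\theta_k]$, $1\le k\le n$. As $\|E\|\le1$ at the nodes, $\sum_km_k\le(1+2\pi)n$. Let $\mathscr T$ consist of the cosines of:

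- the nodes $\theta_k$;
- at most $6\pi n\sqrt p$ further angles, cutting $\Gamma$ into arcs of length at most $1/(3\sqrt p)$;
- in each $J_k$, the solutions of $|q(\theta)|=i\sqrt\epsilon/6$, for the integers $1\le i\le12\sqrt p\,m_k+1$.

The cosine polynomial $q'$ has degree $n$ and, by Rolle's theorem, exactly one zero inside each $J_k$. Each level therefore contributes at most two points per interval. Thus
$$\#\mathscr T\le p+2n+(24+54\pi)\,n\sqrt p\le200\,p^{3/2}.$$

*Verification.* Suppose that $\xi$ passes the test but is not $\epsilon$-optimal. By (1), the eigenvalues $\sigma_i$ of $M^{-1}(\xi)M^*$ satisfy $\sum\log\sigma_i\ge0$. The test at the nodes gives $\sum\sigma_i\le p+1/2$. Hence $\sum(\sigma_i-1-\log\sigma_i)\le1/2$, and every $\sigma_i$ lies in $[1/4,3]$.

Write $\operatorname{lc}$ for a leading coefficient, and put
$$\beta=\operatorname{lc}(F^*)=(p/N)\operatorname{lc}(P_n')^2=p\sum_k\operatorname{lc}(L_k)^2 .$$
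The leading coefficient of $F(\xi,\cdot)$ is a diagonal entry of $M^{-1}(\xi)$, so it lies in $[\beta/4,3\beta]$.

Choose $t\in(0,1)$ such that $tF(\xi,\cdot)+(1-t)F^*$ has maximum exactly $\epsilon$ on $[-1,1]$. Set
$$P=\epsilon-tF(\xi,\cdot)-(1-t)F^* .$$
Then $P\ge0$ on $[-1,1]$, $P$ vanishes at some $\cos\hat\theta$, and $P\ge\epsilon/2$ on $\mathscr T$. Also $-\operatorname{lc}(P)\in[\beta/4,3\beta]$, and (1) gives $\sum_kP(a_k)\le p\epsilon$.

By the theorem of Lukács (Szegő, 1975, Theorem 1.21.1), $P=A^2+(1-x^2)B^2$ with $\deg A\le n$ and $\deg B\le n-1$. Changing the sign of $B$ if necessary, write
$$B=c\sqrt{p/N}\,P_n'+B_0,\qquad c\ge0,\quad\deg B_0\le n-2 .$$
Put $\alpha_k=A(a_k)$ and $b_k=\sin\theta_k\,B(a_k)$. Interpolating $A$ at all nodes and $B_0$ at the interior ones gives
$$P(\cos\theta)=[\alpha^\top L(\theta)]^2+[c\,q(\theta)+b^\top E(\theta)]^2,\qquad\|\alpha\|^2+\|b\|^2\le p\epsilon.\tag{6}$$
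By the Cauchy–Schwarz inequality, the squared coefficient of $x^n$ in $A$ is at most $\epsilon\beta\le\beta$. Comparing leading coefficients gives $1/2\le c\le2$.

Both brackets in (6) vanish at $\hat\theta$. If $\hat\theta\in J_k$, it follows that $|q(\hat\theta)|\le2\sqrt{p\epsilon}\,m_k$. So $|q(\hat\theta)|$ lies between two consecutive levels used in $J_k$, counting the level zero.

Let $\theta$ be the test angle nearest to $\hat\theta$. No node, subdivision point or level is crossed between the two angles. Hence
$$\|\Gamma(\theta)-\Gamma(\hat\theta)\|\le\frac1{3\sqrt p},\qquad|q(\theta)-q(\hat\theta)|\le\frac{\sqrt\epsilon}6 .$$
By (6) and the triangle inequality,
$$\sqrt{P(\cos\theta)}\le\frac{\sqrt{p\epsilon}}{3\sqrt p}+2\cdot\frac{\sqrt\epsilon}6=\frac23\sqrt\epsilon .$$
This contradicts $P\ge\epsilon/2$ on $\mathscr T$. ∎
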